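# A Trust Region Method with the Dennis–Moré Property at Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a trust region method near a local minimizer $x^*$ that may be singular and nonisolated. We assume that the gradient is locally Lipschitz and provides a local error bound, and that the objective is $C^2$ or convex near $x^*$. The model matrices may be any bounded sequence of symmetric matrices. If $x^*$ is an accumulation point, then the iterates converge to it and eventually satisfy $\|x_{k+1}-x^*\|\le C\varepsilon_k\|x_k-x^*\|$, where $\varepsilon_k$ is the relative secant error of the model along the first trial step. Thus the Dennis–Moré condition implies Q-superlinear convergence without nonsingularity, an implication known to fail for the usual regularized Newton method. We also revisit the method of Zhang, Wu and Zhang, which uses damping $\|g_k\|^\rho$ and radius $\|g_k\|^\gamma$. Under the error bound, with a Lipschitz Hessian, positive semidefinite models and convergent iterates, a Hessian error $O(\|g_k\|^\theta)$ guarantees superlinear decrease of the distance to the solution set exactly when $\theta>\min\{\rho/2,1-\gamma\}$.

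**Keywords** Nonconvex optimization · Trust region method · Local error bound · Dennis–Moré condition · Superlinear convergence

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a locally Lipschitz gradient $g$. We write $G$ for the Hessian when it exists, and call $f$ an $LC^2$ function if $G$ is locally Lipschitz. At an iterate $x_k$ we put $g_k=g(x_k)$ and $G_k=G(x_k)$. We fix a local minimizer $x^*$, set $f^*=f(x^*)$, and denote by $X$ the set of local minimizers with value $f^*$.

Newton-type methods replace $G_k$ by a matrix $B_k$. When $G(x^*)$ is nonsingular, Dennis and Moré [4] determined how accurate $B_k$ must be. An iteration $x_{k+1}=x_k+d_k$, $B_kd_k=-g_k$, that converges to $x^*$ is Q-superlinear if and only if

$$\|(B_k-G(x^*))d_k\|=o(\|d_k\|). \tag{2}$$

This condition involves only one direction and prescribes no rate. At singular solutions, nonsingularity is usually replaced by the following property.

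**Definition 1.1** The gradient provides a *local error bound* near $x^*$ if there is $\bar c>0$ such that

$$\|g(x)\|\ge \bar c\,\operatorname{dist}(x,X)\quad\text{for all } x \text{ near } x^*. \tag{3}$$

Yamashita and Fukushima [18] used such a bound for the Levenberg–Marquardt method, and Li et al. [10] for regularized Newton methods. Zhang, Wu and Zhang [20] gave a trust region method with damping of order $\|g_k\|^\rho$ and radius $\|g_k\|^\gamma$, where $0<\rho\le1$ and $0<\gamma<1$. Their main result, [20, Theorem 3.1], gives order $1+\rho$ under (3). It assumes that $f$ is convex and $LC^2$, that $x_k\to x^*$, and that $B_k$ is positive semidefinite with an accuracy that implies $\|B_k-G_k\|=O(\|g_k\|)$. A remark after that theorem states, without proof, that $\|B_k-G_k\|\to0$ suffices for superlinear convergence.

Convexity has since been removed for regularized Newton methods [17], cubic regularization [13, 19], and trust regions with truncated conjugate gradients [14]. These results use exact Hessians or errors controlled by the gradient norm. Alphonse et al. [1] treat locally convex $C^2$ functions with adaptive damping and exact, lazily updated Hessians.

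The closest recent work is by Lee and Wright [9], in the wider setting of generalized equations. With damping of order $\|g_k\|^\rho$, they allow positive semidefinite matrices with error $O(\|g_k\|^\theta)$, $\theta\ge\rho$. They also cover uniformly continuous Hessians if the damping decays slowly enough. For their iteration they show that (2) does not imply superlinear convergence, even for convex quadratics and even when the matrices converge in norm.

We show that a suitable trust region restores this implication. Under (3), our results are as follows.

- If $f$ is $C^2$ or convex near an accumulation point $x^*$ and $\{B_k\}$ is bounded, then $x_k\to x^*$, and the error ratio is eventually at most a constant times the secant error (Theorem 3.1). The matrices may be indefinite.
- For $C^2$ functions and convergent iterates, (2) implies Q-superlinear convergence. With the smoothness and accuracy assumed in [20], the convergence is Q-quadratic, without convexity (Corollary 3.1).
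- The method needs no knowledge of $\bar c$, of the accuracy of $B_k$, or of a modulus of continuity of $G$.
- For the method of [20] itself, with $LC^2$ functions, positive semidefinite matrices and convergent iterates, the exact accuracy threshold is $\theta>\min\{\rho/2,1-\gamma\}$ (Theorems 4.1 and 4.2). In particular, the remark quoted above is false for that method.

The difficulty at a singular solution is that the step can be much longer than $\|g_k\|$, so an error $o(\|d_k\|)$ need not be $o(\|g_k\|)$. Fischer [7] and Themelis and Patrinos [16] obtain superlinear convergence by assuming both a short step and a small linearized residual. A radius proportional to $\|g_k\|$ makes the step short, but its Lagrange multiplier enters the residual. Our main observation is that, once the radius exceeds $5\operatorname{dist}(x_k,X)$, this multiplier is at most twice the secant error. Comparing these two computable numbers lets the method find an adequate proportionality factor after finitely many changes.

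Radii tied to the gradient or residual were used by Fan and Yuan [6] and Fan [5]. Our comparison is the relative error test of Solodov and Svaiter [15] for inexact proximal steps, and in the convex case the step bound in Lemma 3.3 is essentially theirs. Jiang et al. [8] use that test to select quasi-Newton step sizes for strongly convex problems. Here it serves to detect a radius that is too small.

Section 2 presents the method and its global convergence. Section 3 proves the main theorem. Section 4 treats prescribed damping and radii, and Section 5 concludes.

## 2 Algorithm Model and Global Convergence

Given $x_k$ with $g_k\ne0$, a symmetric matrix $B_k$ and a factor $\sigma_k>0$, let $d_k^p$, $p=0,1,\dots$, be any global solution of

$$\min\ \Phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le c^p\delta_k,\qquad \delta_k=\min\{\sigma_k\|g_k\|,\|g_k\|^\gamma\}. \tag{4}$$

The actual and predicted reductions are

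$$\mathrm{Ared}_k^p=f(x_k)-f(x_k+d_k^p),\qquad \mathrm{Pred}_k^p=-\Phi_k(d_k^p).$$

From now on $d_k=d_k^0$ denotes the first trial step, also in (2). We use two standard facts [3, Chaps. 6 and 7]. There is a multiplier $\lambda_k\ge0$ with

$$(B_k+\lambda_kI)d_k=-g_k,\qquad \lambda_k(\delta_k-\|d_k\|)=0, \tag{5}$$

and every trial step satisfies

$$\mathrm{Pred}_k^p\ge\tfrac12\|g_k\|\min\Big\{c^p\delta_k,\frac{\|g_k\|}{1+\|B_k\|}\Big\}. \tag{6}$$

In particular $d_k\neq0$. Put $g_k^+=g(x_k+d_k)$ and define the *secant error*

$$\varepsilon_k=\frac{\|g_k^+-g_k-B_kd_k\|}{\|d_k\|}.$$

By (5),

$$\|g_k^++\lambda_kd_k\|=\varepsilon_k\|d_k\|. \tag{7}$$

**Algorithm 2.1**

Step 0. Choose $x_0$, a symmetric $B_0$, $\sigma_0>0$ and $\eta,c,\gamma\in(0,1)$. Set $k=0$.

Step 1. If $g_k=0$, stop. Otherwise compute $d_k$, $\lambda_k$, $g_k^+$ and $\varepsilon_k$.

Step 2. If $\lambda_k>2\varepsilon_k$ and $\delta_k=\sigma_k\|g_k\|$, set $\sigma_{k+1}=2\sigma_k$. Otherwise set $\sigma_{k+1}=\sigma_k$.

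Step 3. If

$$\mathrm{Ared}_k^0\ge\eta\|g_k^+\|^2, \tag{8}$$

take $p=0$. Otherwise take the least $p\ge0$ with $\mathrm{Ared}_k^p\ge\eta\,\mathrm{Pred}_k^p$. Set $x_{k+1}=x_k+d_k^p$.

Step 4. Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remark** The backtracking in $p$ and the cap $\|g_k\|^\gamma$ come from [20]. We drop the damping term and add the factor $\sigma_k$ and the test (8). As in the line search of [9], acceptance of good steps will follow from the error bound, without a second-order expansion. An iteration needs at most two new gradients. If $d_k$ is accepted, it needs one gradient and one subproblem.

For global convergence we make the same boundedness assumption as [20].

**Assumption 2.1** The sequences $\{x_k\}$ and $\{B_k\}$ are bounded.

The first lemma does not need this assumption.

**Lemma 2.1** *For every bounded set $D$ there is $\beta>0$ such that, whenever $x_k\in D$ and $g_k\neq0$, Step 3 terminates and*

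$$f(x_k)-f(x_{k+1})\ge\frac{\beta}{1+\|B_k\|}\min\{\|g_k\|^2,\|g_{k+1}\|^2\}. \tag{9}$$

*Proof* Let $\Gamma\ge1$ bound $\|g\|$ on $D$. Let $L\ge1$ be a Lipschitz constant of $g$ on a ball containing all points within distance $\Gamma$ of $D$. Put $b=L+\|B_k\|$ and $\delta=c^p\delta_k$. Then

$$|\mathrm{Ared}_k^p-\mathrm{Pred}_k^p|\le \tfrac12 b\delta^2.$$

If $\delta\le(1-\eta)\|g_k\|/b$, then (6) gives $\mathrm{Pred}_k^p\ge\|g_k\|\delta/2$, and the difference above is at most $(1-\eta)\mathrm{Pred}_k^p$. So Step 3 terminates.

If (8) fails, the accepted radius therefore satisfies

$$\delta\ge\min\{\delta_k,\ c(1-\eta)\|g_k\|/b\}\ge\beta_0\|g_k\|/b,\qquad \beta_0=\min\{\sigma_0,\Gamma^{\gamma-1},c(1-\eta)\}.$$

By (6), $f$ then decreases by at least $\eta\beta_0\|g_k\|^2/(2b)$. If (8) holds, it decreases by at least $\eta\|g_{k+1}\|^2$. Since $b\le L(1+\|B_k\|)$, we can take $\beta=\eta\beta_0/(2L)$. □

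**Theorem 2.1** *Under Assumption 2.1, Algorithm 2.1 either stops at a stationary point or generates a sequence with $g_k\to0$.*

*Proof* Suppose that the sequence is infinite. The values $f(x_k)$ are bounded below, so (9) shows that $m_k=\min\{\|g_k\|,\|g_{k+1}\|\}\to0$. With $L$ as in the previous proof, $\|g_{k+1}\|\le\|g_k\|+L\|g_k\|^\gamma$. Hence $\|g_{k+1}\|\le m_k+Lm_k^\gamma\to0$. □

## 3 Superlinear Convergence

In the rest of the paper we consider runs that do not stop finitely. The local analysis rests on the following assumption, which is in force throughout this section.

**Assumption 3.1** (i) The point $x^*$ is a local minimizer and (3) holds.

(ii) At least one of the following holds near $x^*$:

- (a) $f$ is $C^2$;
- (b) $f$ is convex;
- (c) $f=\varphi\circ F$, where $\varphi:\mathbb R^m\to\mathbb R$ is convex with Lipschitz gradient, $F$ has a Lipschitz Jacobian, and $F(x^*)$ minimizes $\varphi$.

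Case (c) includes functions such as $\|\max\{F(x),0\}\|^2$ with minimum value zero, which need be neither convex nor $C^2$.

**Remark** In [20] the error bound refers to the set of all local minimizers. In case (b) that set clearly agrees with $X$ near $x^*$. In case (a) it does too, if the bound of [20] holds (compare [13]). Indeed, let $\Pi$ be the orthogonal projector onto the range of $G(x^*)$. Near $x^*$, the set $\mathcal M=\{x:\Pi g(x)=0\}$ is a connected $C^1$ manifold containing all stationary points. If $x\in\mathcal M$ and $z$ is a nearest stationary point, then

$$g(x)=(I-\Pi)\big(g(x)-g(z)-G(x^*)(x-z)\big)=o(\|x-z\|)\quad\text{as }x\to x^*.$$

The bound forces $x=z$. Hence $g=0$ and $f=f^*$ on $\mathcal M$ near $x^*$.

We start with some standard consequences of (3).

**Lemma 3.1** *There are a closed ball $\Omega$ centred at $x^*$ and $L\ge\bar c$ such that every $x\in\Omega$ has a nearest point $\hat x\in X$, and*

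$$\bar c\,\|x-\hat x\|\le\|g(x)\|\le L\|x-\hat x\|,\qquad \frac{\|g(x)\|^2}{2L}\le f(x)-f^*\le\frac{L\|g(x)\|^2}{2\bar c^{\,2}}. \tag{10}$$

*Proof* Take an open ball $\Omega'$ about $x^*$ on which $f\ge f^*$, (3) holds and $g$ is $L$-Lipschitz, with $L\ge\bar c$. The set $X\cap\Omega'=\{x\in\Omega':f(x)=f^*\}$ is closed in $\Omega'$. For $x$ near $x^*$, a nearest point $\hat x$ therefore exists, $\|\hat x-x^*\|\le2\|x-x^*\|$, and $x-g(x)/L\in\Omega'$. Now (10) follows from (3), from $g(\hat x)=0$, and from

$$f^*\le f\big(x-g(x)/L\big)\le f(x)-\frac{\|g(x)\|^2}{2L},\qquad f(x)-f(\hat x)\le\frac L2\|x-\hat x\|^2.\quad\square$$

Assumption 3.1(ii) enters the proof of the main theorem only through the next inequality.

**Lemma 3.2** *If $\Omega$ is small enough, then*

$$g(y)^T(y-\hat x)\ge-\tfrac12\|g(y)\|\,\|y-\hat x\|\qquad\text{for all }x,y\in\Omega. \tag{11}$$

*Proof* Put $w=y-\hat x$.

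(a) Let $G^*=G(x^*)$, which is positive semidefinite, and let $\zeta=\bar c/6$. Shrink $\Omega$ so that

$$\|g(u)-g(v)-G^*(u-v)\|\le\zeta\|u-v\|$$

on the concentric ball of twice the radius. Put $h=y-\hat y$, so that $\|h\|\le\|w\|$ and $w-h=\hat y-\hat x$. As $g$ vanishes at $\hat x$ and $\hat y$,

$$\|g(y)-G^*h\|\le\zeta\|h\|,\qquad\|G^*(w-h)\|\le\zeta\|w-h\|\le2\zeta\|w\|.$$

Therefore

$$g(y)^Tw\ge h^TG^*w-\zeta\|h\|\|w\|\ge h^TG^*h-3\zeta\|h\|\|w\|\ge-\tfrac12\bar c\,\|h\|\|w\|,$$

and (3) gives (11).

(b) Convexity gives $g(y)^Tw\ge f(y)-f^*\ge0$.

(c) Let $a=\nabla\varphi(F(y))$, so that $g(y)=F'(y)^Ta$. Since $\min\varphi=f^*$ and $\nabla\varphi$ is Lipschitz, $\|a\|^2=O(f(y)-f^*)$. Thus $\|a\|=O(\|g(y)\|)$ by (10). Moreover,

$$a^T(F(y)-F(\hat x))\ge f(y)-f^*\ge0,\qquad F'(y)w=F(y)-F(\hat x)+O(\|w\|^2).$$

Hence $g(y)^Tw\ge-C\|g(y)\|\|w\|^2$ for some constant $C$. Shrinking $\Omega$ gives (11). □

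Fix such a ball $\Omega$. The following alternative is the key step, and it holds for every symmetric $B_k$.

**Lemma 3.3** *Suppose that $x_k$ and $x_k+d_k$ lie in $\Omega$.*

(i) *If $\lambda_k>2\varepsilon_k$, then $\delta_k\le5\operatorname{dist}(x_k,X)$.*

(ii) *If $\lambda_k\le2\varepsilon_k$, then $\|g_k^+\|\le3\sigma_k\varepsilon_k\|g_k\|$.*

*Proof* (i) Here $\lambda_k>0$, so $\|d_k\|=\delta_k$. By (7), $\|g_k^++\lambda_kd_k\|<\lambda_k\|d_k\|/2$, and in particular $g_k^+\ne0$. Squaring gives

$$-2\lambda_k(g_k^+)^Td_k\ge\|g_k^+\|^2+\tfrac34\lambda_k^2\|d_k\|^2\ge\sqrt3\,\lambda_k\|g_k^+\|\|d_k\|.$$

Let $t=\|x_k-\hat x_k\|$. Applying (11) with $x=x_k$ and $y=x_k+d_k$, we get

$$-\tfrac12\|g_k^+\|(\|d_k\|+t)\le(g_k^+)^T(d_k+x_k-\hat x_k)\le\|g_k^+\|\Big(t-\tfrac{\sqrt3}{2}\|d_k\|\Big).$$

Thus $(\sqrt3-1)\|d_k\|\le3t$, which implies $\delta_k\le5t$.

(ii) By (7) and (4), $\|g_k^+\|\le(\lambda_k+\varepsilon_k)\|d_k\|\le3\varepsilon_k\sigma_k\|g_k\|$. □

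With the classical radius update, exact subproblem solutions can carry the iterates away from a nonisolated minimizer [13, 14]. The radius in (4) prevents this.

**Lemma 3.4** *Suppose that $\|B_k\|\le M$ for all $k$. There are $q\in(0,1)$ and a neighborhood $U$ of $x^*$, depending only on $f$, $x^*$, $M$ and $\sigma_0,\eta,c,\gamma$, with the following property. If $x_K\in U$, then $x_k\in\Omega$ for all $k\ge K$, the iterates converge to a point of $X$, and*

$$\|g_j\|\le(L/\bar c)\,q^{\,j-k}\|g_k\|\qquad(j\ge k\ge K). \tag{12}$$

*Proof* Put $e_k=f(x_k)-f^*$, and let $\beta$ be given by Lemma 2.1 for $D=\Omega$. If $x_k,x_{k+1}\in\Omega$, then (9), (10) and $e_{k+1}\le e_k$ yield

$$e_k-e_{k+1}\ge\frac{2\beta\bar c^{\,2}}{L(1+\|B_k\|)}\,e_{k+1}. \tag{13}$$

So $e_{k+1}\le q^2e_k$ for a fixed $q<1$. By (10), inequality (12) holds as long as $x_K,\dots,x_j\in\Omega$. In that case

$$\sum_{i=K}^{j}\|x_{i+1}-x_i\|\le\sum_{i=K}^j\|g_i\|^\gamma\le\frac{(L\|g_K\|/\bar c)^\gamma}{1-q^\gamma}.$$

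Choose $U$ so small that this bound plus $\|x_K-x^*\|$ is less than the radius of $\Omega$. Then $x_{j+1}\in\Omega$, and induction applies. The steps are summable and $g_k\to0$, so the iterates converge. The limit lies in $X$ by (10). □

**Theorem 3.1** *Let Assumption 3.1 hold and let $\{x_k\}$ be generated by Algorithm 2.1. Suppose that either*

(A) *$\{B_k\}$ is bounded and $x^*$ is an accumulation point of $\{x_k\}$, or*

(B) *$x_k\to x^*$ and $\varepsilon_k\to0$.*

*Then $x_k\to x^*$, the factor $\sigma_k$ is eventually constant, and there is $C>0$ such that, for all large $k$,*

$$\|x_{k+1}-x^*\|\le C\varepsilon_k\|x_k-x^*\|,\qquad\|g_{k+1}\|\le C\varepsilon_k\|g_k\|. \tag{14}$$

*For large $k$, the first trial step is accepted whenever $\varepsilon_k\le1/C$. In particular, if $\varepsilon_k\to0$, the convergence is Q-superlinear and each iteration eventually solves one subproblem.*

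*Proof* In case (A), Lemma 3.4 shows that the sequence converges, and its limit must be $x^*$. So in both cases $x_k\to x^*$ and $\|d_k\|\le\|g_k\|^\gamma\to0$. Choose $K$ such that, for $k\ge K$,

$$x_k\in\Omega,\qquad x_k+d_k\in\Omega,\qquad 5\|g_k\|/\bar c<\|g_k\|^\gamma.$$

Suppose that $k\ge K$ and $\lambda_k>2\varepsilon_k$. Lemma 3.3(i) and (3) give $\delta_k\le5\|g_k\|/\bar c<\|g_k\|^\gamma$. Hence $\delta_k=\sigma_k\|g_k\|$ with $\sigma_k\le5/\bar c$, and Step 2 doubles $\sigma_k$. The factor changes at no other iteration. It follows that

$$\sigma_k\le\bar\sigma:=\max\{\sigma_K,10/\bar c\}\quad\text{for all }k,$$

and that $\lambda_k>2\varepsilon_k$ for at most $\log_2(\bar\sigma/\sigma_K)$ indices $k\ge K$. Thus $\sigma_k$ is eventually constant, and Lemma 3.3(ii) gives

$$\|g_k^+\|\le3\bar\sigma\varepsilon_k\|g_k\|\quad\text{for all large }k. \tag{15}$$

We next pass from $g_k^+$ to $g_{k+1}$. Let $A=(L^2/\bar c^{\,2}+2\eta L)^{1/2}\ge1$ and $C_1=3A\bar\sigma$. If $d_k$ is accepted, then $g_{k+1}=g_k^+$. If it is rejected, then (8) fails, and (10) gives

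$$f(x_k)-f^*<f(x_k+d_k)-f^*+\eta\|g_k^+\|^2\le\frac{A^2}{2L}\|g_k^+\|^2.$$

Since $f(x_{k+1})\le f(x_k)$, a second use of (10) shows that, after a rejection,

$$\max\{\|g_k\|,\|g_{k+1}\|\}<A\|g_k^+\|. \tag{16}$$

In either event, (15) yields

$$\|g_{k+1}\|\le C_1\varepsilon_k\|g_k\|\quad\text{for all large }k. \tag{17}$$

By (15) and (16), a rejection at a large index also forces $C_1\varepsilon_k>1$.

Finally, there is $C_2$ with $\sum_{j\ge k}\|g_j\|\le C_2\|g_k\|$ for large $k$. This follows from (12) in case (A) and from (17) in case (B). Each step has length at most $\bar\sigma\|g_j\|$, so

$$\|x_{k+1}-x^*\|\le\bar\sigma C_2\|g_{k+1}\|\le\bar\sigma C_1C_2\,\varepsilon_k\|g_k\|\le\bar\sigma C_1C_2L\,\varepsilon_k\|x_k-x^*\|.$$

Take $C=\max\{C_1,\bar\sigma C_1C_2L\}$. □

**Corollary 3.1** *Let $f$ be $C^2$ near a local minimizer $x^*$ satisfying (3). Suppose that $x_k\to x^*$, which is automatic under (A).*

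(i) *If (2) holds, and in particular if $\|B_k-G_k\|\to0$, then the convergence is Q-superlinear.*

(ii) *Suppose that $G$ is Hölder continuous near $x^*$ with exponent $\alpha\in(0,1]$, and that $\|(B_k-G_k)d_k\|=O(\|g_k\|^\theta\|d_k\|)$ with $\theta>0$. Then the Q-order is at least $1+\min\{\alpha,\theta\}$.*

*Proof* For large $k$,

$$g_k^+-g_k-B_kd_k=(G_k-B_k)d_k+\int_0^1\big(G(x_k+td_k)-G_k\big)d_k\,dt.$$

As $G_k\to G(x^*)$ and $d_k\to0$, either hypothesis gives $\varepsilon_k\to0$, so case (B) applies. This proves (i). It also shows that $\sigma_k$ is bounded, so $\|d_k\|=O(\|g_k\|)$. In (ii) we then have $\varepsilon_k=O(\|g_k\|^\theta+\|g_k\|^\alpha)$. Insert this in (14) and use $\|g_k\|\le L\|x_k-x^*\|$. □

Theorem 3.1 also applies to secant matrices, which need not approach the Hessian. Consider Powell's symmetric Broyden update [12] along the first trial step:

$$B_{k+1}=B_k+\frac{v_kd_k^T+d_kv_k^T}{\|d_k\|^2}-\frac{v_k^Td_k}{\|d_k\|^4}d_kd_k^T,\qquad v_k=g_k^+-g_k-B_kd_k. \tag{18}$$

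The Frobenius norm argument below is classical; see [2].

**Corollary 3.2** *Let $G$ be Hölder continuous near a local minimizer $x^*$ satisfying (3). Let Algorithm 2.1 use (18) with any symmetric $B_0$. If $x_k\to x^*$, then the convergence is Q-superlinear, and $\|x_k-x^*\|\le(C'/k)^{k/2}$ for some $C'$ and all large $k$.*

*Proof* Let $\alpha$ be the Hölder exponent. Put $E_k=B_k-G(x^*)$ and

$$a_k=\frac{\|E_kd_k\|}{\|d_k\|},\qquad b_k=\frac{\|g_k^+-g_k-G(x^*)d_k\|}{\|d_k\|}=O\big((\|x_k-x^*\|+\|d_k\|)^\alpha\big).$$

Take an orthonormal basis whose first vector is $d_k/\|d_k\|$. In this basis, (18) changes only the first row and column of $E_k$. The old first column has norm $a_k$ and the new one has norm $b_k$. Hence

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-a_k^2+2b_k^2. \tag{19}$$

Since $b_k\to0$, we get $\|B_k\|=O(\sqrt k)$. Inequality (13) was derived without a bound on $B_k$, and it now gives $f(x_k)-f^*=O(e^{-s\sqrt k})$ for some $s>0$.

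By (10) and the cap in (4), both $\|d_k\|$ and $\|x_k-x^*\|\le\sum_{j\ge k}\|g_j\|^\gamma$ decay faster than every power of $1/k$. So $\sum b_k^2<\infty$, and (19) gives $\sum a_k^2<\infty$. As $\varepsilon_k\le a_k+b_k$, the sum $S=\sum\varepsilon_k^2$ is finite and case (B) applies. For a fixed large $K$, (14) and the arithmetic–geometric mean inequality give

$$\|x_k-x^*\|\le\Big(\frac{C^2S}{k-K}\Big)^{(k-K)/2}\|x_K-x^*\|\qquad(k>K),$$

which implies the stated bound. □

**Remark** (i) The dependence on $\varepsilon_k$ in (14) cannot be improved. If $k$ is large, $\lambda_k=0$ and $d_k$ is accepted, then (7) gives $\varepsilon_k\|d_k\|=\|g_{k+1}\|\le L\|x_{k+1}-x^*\|$. By the triangle inequality,

$$\|x_{k+1}-x^*\|\ge\frac{\varepsilon_k}{L+\varepsilon_k}\|x_k-x^*\|.$$

(ii) Theorem 3.1 holds along each run, so it covers random matrices. For example, let $f$ be $C^2$ and $B_k=(k+1)^{-1}\sum_{j\le k}(G_j+N_j)$, where the $N_j$ are symmetric, uniformly bounded martingale differences. This averaging was studied for strongly convex functions by Na et al. [11]. The averaged noise tends to zero almost surely. By Corollary 3.1, almost every run that converges to a local minimizer satisfying (3) does so Q-superlinearly.

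## 4 Sharp Results for Prescribed Radii

We now turn to the method of [20]. Its trial steps solve

$$\min\ g_k^Td+\tfrac12d^T(B_k+\mu_kI)d\quad\text{s.t.}\quad\|d\|\le c^p\delta_k. \tag{20}$$

It accepts the first step whose actual reduction is at least $\eta$ times the reduction predicted by this model. Here $\delta_k=\|g_k\|^\gamma$ and $\mu_k=\Theta(\|g_k\|^\rho)$, with $0<\gamma<1$ and $0<\rho\le1$. Under (3), this is the damping prescribed in [20]. Put

$$\theta^*=\min\{\rho/2,\ 1-\gamma\}.$$

**Theorem 4.1** *Let $f$ be $LC^2$ near a local minimizer $x^*$ satisfying (3), and let the iterates of this method converge to $x^*$. Suppose that, for large $k$, $B_k$ is symmetric positive semidefinite and $\|B_k-G_k\|=O(\|g_k\|^\theta)$, where $\theta^*<\theta\le1$. Define*

$$\tau=\max\{\gamma,\min\{1,1+\theta-\rho\}\},\qquad\omega=\min\{1+\rho,\ \theta+\tau,\ 2\tau\}.$$

*Then $\omega>1$, the first trial step is eventually accepted, and*

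$$\operatorname{dist}(x_{k+1},X)=O(\operatorname{dist}(x_k,X)^\omega).$$

*The iterates converge with R-order at least $\omega$. If $\theta\ge\rho$, their Q-order is at least $1+\rho$.*

*Proof* If $\theta>\rho/2$, then $\tau>1-\rho/2\ge1/2$ and $\theta+\tau>1$. Otherwise $1-\gamma<\theta\le1/2$, and $\tau\ge\gamma$ again gives $\tau>1/2$ and $\theta+\tau>1$. So $\omega>1$.

Fix a large $k$ and omit it from the notation. Let $r=\|g\|$, $h=x-\hat x$ and $w=g-Bh$. Since $g=Gh+O(\|h\|^2)$ and $\|h\|=O(r)$, we have $\|w\|=O(r^{1+\theta})$.

Let $d$ be the first trial step, $\lambda$ its multiplier and $\nu=\mu+\lambda>0$. Then $d=-(B+\nu I)^{-1}(Bh+w)$. As $B$ is positive semidefinite,

$$\|d\|\le\|h\|+\|w\|/\nu. \tag{21}$$

Together with $\nu\ge\mu$ and $\|d\|\le r^\gamma$, this gives $\|d\|=O(r^\tau)$.

If $\lambda=0$, then (21) gives $\nu\|d\|\le\mu\|h\|+\|w\|$. If $\lambda>0$, then $\|d\|=r^\gamma\ge2\|h\|$, and (21) gives $\nu\|d\|\le2\|w\|$. In both cases,

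$$\nu\|d\|=O(r^{1+\rho}+r^{1+\theta}),\qquad\lambda\|d\|^2\le2\|w\|\|d\|=O(r^{1+\theta+\tau})=o(r^2). \tag{22}$$

Because $\tau\le1$, it follows that

$$g(x+d)=-\nu d+(G-B)d+O(\|d\|^2)=O(r^\omega). \tag{23}$$

It remains to show that $d$ is accepted. By (10) and (23), the actual reduction is $f(x)-f^*+o(r^2)$. The predicted reduction is $-\frac12g^Td+\frac12\lambda\|d\|^2$. From $g=Bh+w$, $Bd=-g-\nu d$ and (22),

$$-g^Td=g^Th+\nu h^Td-w^Td=g^Th+o(r^2).$$

The trapezoidal rule on the segment from $\hat x$ to $x$ gives $f(x)-f^*=\frac12g^Th+O(r^3)$. So the predicted reduction is also $f(x)-f^*+o(r^2)$. Since $f(x)-f^*\ge r^2/(2L)$, the ratio of the two reductions tends to one.

Thus $\|g_{k+1}\|=O(\|g_k\|^\omega)$, and (10) gives the estimate for the distance. Summing the steps gives $\|x_k-x^*\|=O(\|g_k\|^\tau)$, and hence the R-order. If $\theta\ge\rho$, then $\tau=1$ and $\omega=1+\rho$. In that case $\|x_k-x^*\|$ is comparable to $\|g_k\|$, which gives the Q-order. □

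If $\gamma\le1/2$ and $\theta>\rho/2$, then $\tau>\gamma$ and the constraint is eventually inactive. The iteration is then the regularized Newton method. For smooth unconstrained problems with symmetric matrices and the bound (3), Theorem 4.1 therefore relaxes the requirement $\theta\ge\rho$ of [9] to $\theta>\rho/2$.

The next result shows that the threshold is exact. A counterexample of this kind for regularized Newton steps is due to Lee and Wright [9]. The one below also accounts for the radius and the ratio test.

**Theorem 4.2** *Let $\mu(r)\ge0$ and $\delta(r)>0$ satisfy $\mu(r)\to0$ and $r/\delta(r)\to0$ as $r\downarrow0$. Apply the method (20), with $\mu_k=\mu(\|g_k\|)$ and $\delta_k=\delta(\|g_k\|)$, to $f(u,v)=u^2/2$. Put $\kappa=(1-\eta)/2$.*

*For every starting point with $|u_0|>0$ small enough, there are positive definite matrices $B_k\to G$ such that all first trial steps are accepted, the iterates converge, and*

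$$\operatorname{dist}(x_k,X)=\kappa^k|u_0|.$$

*If $\mu(r)=r^\rho$ and $\delta(r)=r^\gamma$, these matrices satisfy $\|B_k-G\|=O(\|g_k\|^{\theta^*})$.*

*Proof* Here $G=\operatorname{diag}(1,0)$ and $\|g(x)\|=|u|=\operatorname{dist}(x,X)$. Put

$$r_k=\kappa^k|u_0|,\qquad s_k=\max\{3\mu(r_k),\ 5r_k^2/\delta(r_k)^2,\ r_k\}.$$

Then $s_k\to0$, and $s_k\le1$ for all $k$ if $|u_0|$ is small. Define

$$A_k=\begin{pmatrix}1&\sqrt{\kappa s_k}\\ \sqrt{\kappa s_k}&(1+\kappa)s_k\end{pmatrix},\qquad B_k=A_k-\mu(r_k)I.$$

The matrix $A_k$ has determinant $s_k$ and positive trace less than $3$, so its least eigenvalue exceeds $s_k/3$. Hence $B_k$ is positive definite. Also $\|B_k-G\|=O(\sqrt{s_k})$.

Suppose that $|u_k|=r_k$. The unconstrained minimizer of the model is

$$d_k=-A_k^{-1}g_k=-u_k\big(1+\kappa,\ -\sqrt{\kappa/s_k}\,\big)^T.$$

It is feasible because $\|d_k\|^2\le5r_k^2/s_k\le\delta(r_k)^2$. The actual and predicted reductions are $(1-\kappa^2)r_k^2/2$ and $(1+\kappa)r_k^2/2$. Their ratio is $1-\kappa>\eta$, so the step is accepted and $u_{k+1}=-\kappa u_k$. This completes the induction.

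The iterates converge since $\|d_k\|\le\sqrt{5r_k}$. For the power functions, $s_k=O(r_k^{\min\{\rho,\,2-2\gamma\}})$, which proves the last claim. □

With the power functions, this example meets every hypothesis of [20, Theorem 3.1] except the rate of the Hessian error, and its convergence is not even R-superlinear. So $\|B_k-G_k\|\to0$ is insufficient for that method, for every choice of $\rho$ and $\gamma$.

A fixed radius $\sigma\|g_k\|$ does not solve the problem either. For $f(u)=au^2/2$ with $0<a\sigma<1$, every feasible step gives $|u_{k+1}|\ge(1-a\sigma)|u_k|$. This is why Step 2 lets the factor grow with the problem while keeping it bounded along the run.

## 5 Conclusion and Discussions

Under a local error bound, the Dennis–Moré condition is sufficient for Q-superlinear convergence of Algorithm 2.1 to a singular minimizer of a $C^2$ function. The underlying estimate (14) has the same form as in the nonsingular theory, and it extends to the convex and composite functions of Assumption 3.1. By contrast, the method of [20] needs a polynomial rate for the Hessian error, with the exact threshold found in Section 4.

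The constant in (14) depends on the value of $\sigma_k$ when the iterates reach the local region, and we have not tested the method numerically. The error bound cannot simply be omitted: for $f(u)=u^4$ with exact Hessians, every step satisfies $|u_{k+1}|\ge\frac23|u_k|$. Functions that violate (11), and problems with constraints, are left for further study.
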